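# THE LANDSCAPE OF QUADRATIC FEASIBILITY BEYOND TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to solve $m$ homogeneous quadratic inequalities in $\mathbb R^n$ is to minimize a non-convex sum of hinge losses. For feasible trace 0 constraints in general position in $\mathbb R^2$, Bower, Jain and Balzano proved that all local minimizers are global, and they left higher dimensions open. We remove the general position assumption and show that the conclusion holds for all feasible trace 0 systems exactly when $n=2$ or $m\le2$. We then prove it in every dimension for planted Gaussian systems: it holds with high probability once $m\ge(\gamma_*+\epsilon)n^3$, where $\gamma_*=0.1605\ldots$. For $m\sim\gamma n^3$ with $0<\gamma<\gamma_*$, the expected number of non-global local minimizers is exponentially large. Non-global stationary points other than the origin persist up to the sharp threshold $m=\pi n^3$. Already for $m\ge Cn$, they all have small norm and nearly the loss of the origin.

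**Index Terms:** Non-Convex Optimization, Hinge Loss, Random Landscapes

## 1. INTRODUCTION

This paper asks when local search can be trusted to solve a system of quadratic inequalities. Ordinal embedding and collaborative ranking both lead to problems of the form

$$\text{find } x\in\mathbb R^n\quad\text{subject to}\quad x^TP_ix>0,\quad i=1,\dots,m, \tag{1}$$

with symmetric trace 0 matrices $P_i$. Bower, Jain and Balzano [1] studied first order methods applied to

$$L(x)=\sum_{i=1}^m\max\{0,\,1-x^TP_ix\}. \tag{2}$$

A smoothed variant appears in [2]. When (1) is feasible, $\min L=0$, and we call a point *spurious* if $L(x)>0$. Theorem 4 of [1] excludes spurious local minimizers when $n=2$ and no three of the curves $x^TP_ix=1$ meet.

Higher dimensions were tested experimentally in [1], using the following *Gaussian model*. Let $H$ be the space of symmetric trace 0 matrices with the Frobenius inner product. Fix a unit vector $u$, draw independent standard Gaussian elements $G_i$ of $H$, and set

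$$P_i=\operatorname{sign}(u^TG_iu)\,G_i .$$

For Gaussian quadratic *equations*, a smooth loss is known to have a benign landscape [3]. Less is known for losses with kinks. Chen and Yuan [4] prove convergence from a good initial point for a one-sided $\ell_1$ loss in one-bit phase retrieval. Davis, Drusvyatskiy and Paquette [5] locate the stationary points of $\ell_1$ phase retrieval, and our Theorem 5 is in the same spirit. Wang, Díaz and Jiang [6] show that this last objective keeps spurious local minimizers, with probability bounded away from 0, as the sample size grows in any fixed dimension at least 4. We know of no earlier extension of Theorem 4 of [1] to $n\ge3$.

**Contributions:**

- We determine all pairs $(n,m)$ for which no feasible trace 0 system has a spurious local minimizer. This contains Theorem 4 of [1] without its general position assumption; see Theorem 2.
- In the Gaussian model with $m\ge Cn$, we confine all spurious stationary points to a small region; see Theorem 5. The non-zero ones disappear at the sharp threshold $m=\pi n^3$; see Theorem 6.
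- Our main result is that, in this model and in every dimension, all local minimizers are global with high probability once $m\ge(\gamma_*+\epsilon)n^3$. Below $\gamma_*$ the expected number of spurious ones is exponential; see Theorem 8.

**Remark:** Counting critical points by the Kac–Rice formula is standard for smooth random landscapes [7, 8, 9]. Minimizers pinned by a full set of kinks appear in the physics of the hinge-loss perceptron [10], and [6] counts such minimizers by Kac–Rice in fixed dimension. We use the same device, but let the dimension grow and also bound the minimizers that lie on fewer kinks.

## 2. THEORY

### 2.1. Conditions for Stationary Points and Minimizers

Write $M(w)=\sum_iw_iP_i$ and $S=\sum_iP_i$. Call $w\in[0,1]^m$ *admissible for* $(x,\tau)$ if $w_i=1$ when $x^TP_ix<\tau$ and $w_i=0$ when $x^TP_ix>\tau$. The Clarke subdifferential of (2) is

$$\partial L(x)=\{-2M(w)x: w\text{ admissible for }(x,1)\}.$$

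A point $x$ is *stationary* if $M(w)x=0$ for one such $w$, called a *multiplier*. Local minimizers are stationary, and so is the origin. Constraint $i$ is *active* if $x^TP_ix=1$.

**Lemma 1.** *Let $x_*$ be feasible for (1). Let $x$ be a spurious stationary point with multiplier $w$ and active set $I$, and put $M=M(w)$.*

*(a) We have $L(x)=\|w\|_1$, $\;x_*^TMx_*>0$, and $x^TSx=\sum_i(1-w_i)\,x^TP_ix\ge0$.*

*(b) If $x$ is a local minimizer, then $|I|\ge2$. If moreover the vectors $P_ix$, $i\in I$, are independent, then $M$ is negative semidefinite on their orthogonal complement $T$.*

*(c) If these vectors form a basis of $\mathbb R^n$ and $0<w_i<1$ on $I$, then $x$ is a strict local minimizer.*

*Proof.* Since $Mx=0$, we have $L(x)=\sum w_i(1-x^TP_ix)=\|w\|_1$. Thus $w\neq0$ and $x_*^TMx_*>0$. Also $x^TSx=x^T(S-M)x$, and $w_i<1$ forces $x^TP_ix\ge1$. This proves (a).

For $y$ near $x$, put $\delta_i=1-y^TP_iy$. Then

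$$L(y)=L(x)-y^TMy+\sum_{i\in I}\big(\max\{0,\delta_i\}-w_i\delta_i\big), \tag{3}$$

and $y^TMy=(y-x)^TM(y-x)$.

If $|I|\le1$, take $y=x+tx_*$ with $t>0$ small, rescaled to keep the active constraint active if there is one. The sum in (3) vanishes and $y^TMy>0$, so $x$ is not a local minimizer. If the active vectors are independent, the sum vanishes on a manifold through $x$ with tangent space $T$. This proves (b).

In case (c), the sum is at least a positive multiple of $\|y-x\|$, which dominates the quadratic term. □

### 2.2. Arbitrary Constraints

**Theorem 2.** *Let $n\ge2$ and $m\ge1$. The objective (2) is free of spurious local minimizers for every feasible trace 0 system of this size if and only if $n=2$ or $m\le2$. When $n=2$, the origin is the only spurious stationary point.*

*Proof.* Let $n=2$. As observed in [1], a non-zero symmetric $2\times2$ matrix of trace 0 is invertible. Lemma 1(a) gives $M\ne0$, so $Mx=0$ forces $x=0$. By Lemma 1(b), the origin is not a local minimizer.

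In any dimension, a spurious local minimizer has at least two active constraints and at least one with $x^TP_ix<1$. Hence it requires $m\ge3$.

Now let $n,m\ge3$. Write $x=(p,q,y)$ with $y\in\mathbb R^{n-2}$, and put $\zeta=2\|y\|^2/(n-2)$. Take the trace 0 forms

$$Q_1=q^2-p^2,\qquad Q_2=(p+q)^2-\zeta,\qquad Q_3=(p-q)^2-\zeta,$$

and $Q_i=iQ_2$ for $i\ge4$. All are positive at $e_2$, and $L(e_1)=2$. Near $e_1$,

$$L\ge1-Q_1+\max\{1-Q_2,1-Q_3\}=2+2|q|(|p|-|q|)+\zeta .$$

This exceeds 2 unless $q=0$ and $y=0$, in which case $L=2+|1-p^2|$. So $e_1$ is a strict spurious local minimizer. □

Every small perturbation of this example is feasible and has a spurious local minimizer near $e_1$. No general position assumption can therefore restore the result for $n,m\ge3$.

### 2.3. Linearly Many Gaussian Constraints

From now on we work in the Gaussian model with $n\ge3$ and $m\ge C_0n$, for a large absolute constant $C_0$. The letters $c,C$ denote positive absolute constants that may change from line to line. Matrix norms are operator norms. Put

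$$d=\max\{n,\log m\},\quad\lambda=\log(m/d),\quad\sigma=\sqrt{1-1/n},\quad\mu=\sqrt{2/\pi}.$$

By increasing $C_0$ we may take $\lambda$ as large as we wish.

For a unit vector $\xi$, write $\alpha=\langle u,\xi\rangle$ and $\beta=\sqrt{1-\alpha^2}$. The matrix $U_\xi=(\xi\xi^T-I_n/n)/\sigma$ is a unit vector of $H$. With $U=U_u$,

$$\rho:=\langle U,U_\xi\rangle=(\alpha^2-1/n)/\sigma^2=1-\beta^2/\sigma^2 .$$

Let $P$ and $G$ denote copies of $P_i$ and $G_i$. The law of $P$ has density $2\cdot\mathbf 1\{\langle\cdot,U\rangle>0\}$ relative to that of $G$. Thus $P_i=a_iU+Z_i$, where $a_i=|\langle G_i,U\rangle|$ and $Z_i$ is an independent standard Gaussian in $H\cap U^\perp$. In particular $Uu=\sigma u$, and $\sqrt2Z_iu$ is standard Gaussian in $u^\perp$. Also,

$$\mathbb P(\xi^TP\xi<0)=\arccos(\rho)/\pi\ge\beta/\pi. \tag{4}$$

For $v\in\mathbb R^m\setminus\{0\}$, set

$$A(v)=\sum v_ia_i,\qquad Z(v)=\sum v_iZ_i,\qquad s(v)=\|v\|_1^2/\|v\|_2^2\in[1,m].$$

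Let $h(s)=s\log(em/s)$, which increases on $(0,m]$. Let $\mathcal C$ be the class of subsets of $H$ determined by the signs $(-,0,+)$ of two expressions of the form $y^TPy-\tau$. Let $N(\mathcal A)$ count the $P_i$ lying in $\mathcal A$.

**Lemma 3.** *For an absolute constant $c_1\in(0,1)$, the following hold on an event $\mathcal G$ of probability at least $1-Ce^{-cd}$.*

*E1) For every unit $\xi$, every $\tau\in(0,\infty]$ and every $w$ admissible for $(\xi,\tau)$,*
$$\big\|M(w)-m\,\mathbb E[P\,\mathbf 1\{\xi^TP\xi<\tau\}]\big\|\le C\sqrt{md}.$$

*E2) For every $\mathcal A\in\mathcal C$, each of $N(\mathcal A)$ and $m\,\mathbb P(P\in\mathcal A)$ is at most twice the other plus $Cd\lambda$.*

*E3) For every $v\neq0$, $\;|A(v)|+\|Z(v)\|\le C\|v\|_2\sqrt{d+h(s(v))}$.*

*E4) Let $w\ge0$ be non-zero and $s=s(w)$. If $h(s)\le c_1d$, then $\|Z(w)u\|\ge c\|w\|_2\sqrt d$. Otherwise $A(w)\ge c\|w\|_1(s/m)^{3/2}$.*

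*Proof.* Sets in $\mathcal C$ are described by two polynomials of bounded degree in $O(n)$ parameters, so $\mathcal C$ has VC dimension $O(n)$ [11]. Statement E2 is the pair of relative Vapnik–Chervonenkis inequalities [12, Theorem 5.1] for a class of dimension $O(d)$, at confidence $1-e^{-d}$.

For E1, fix a $1/4$-net of the unit sphere with at most $9^n$ points. For $y$ in the net, put $v_i=y^TP_iy$ and

$$X_y=\sup_{\mathcal A\in\mathcal C}\Big|\sum_i\big(v_i\mathbf 1_{\mathcal A}(P_i)-\mathbb E[v_i\mathbf 1_{\mathcal A}(P_i)]\big)\Big|.$$

Under any probability measure, the $L^2$ covering numbers of $\mathcal C$ at scale $\epsilon$ are at most $(2/\epsilon)^{Cn}$ [13, Chapter 8]. Symmetrize, and apply Dudley's inequality with the measure that gives $P_i$ mass $v_i^2/\|v\|_2^2$. This yields

$$\|X_y\|_{L^p}\le C(\sqrt n+\sqrt p)\,\big\|\|v\|_2\big\|_{L^p}\le C(\sqrt n+\sqrt p)(\sqrt m+\sqrt p).$$

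With $p=4d$, Markov's inequality gives $X_y\le C\sqrt{md}$ on the whole net, except with probability $e^{-d}$. For admissible $w$, the number $y^TM(w)y$ lies between the sums of the $v_i$ over the two sets

$$\{\xi^TP\xi<\tau\}\cup\{\xi^TP\xi=\tau,\ \pm y^TPy>0\}.$$

Both belong to $\mathcal C$ and differ from $\{\xi^TP\xi<\tau\}$ by a null set. This proves E1.

For an integer $1\le k\le m$, the set $K_k=\{v:\|v\|_2\le1,\ \|v\|_1\le\sqrt k\}$ has Gaussian width at most $C\sqrt{h(k)}$ [14]. It is invariant under sign changes of the coordinates. Apply Gaussian concentration, with deviation $\sqrt{8d+2k}$, to $\sup_{v\in K_k}\langle v,g\rangle$ for $g=(\langle G_i,U\rangle)_i$ and for $g=(y^TZ_iy)_i$ with $y$ in the net. A union bound over $y$ and $k$ gives E3, since $h(\lceil s\rceil)\le2h(s)$.

The first case of E4 occurs only if $d=n$, because $h(s)>\log m$. Gordon's inequality [15] states that, for a standard Gaussian $(n-1)\times m$ matrix $\Gamma$ and a set $K$ of unit vectors,

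$$\inf_{v\in K}\|\Gamma v\|\ge(n-1)/\sqrt n-\operatorname{width}(K)-t$$

with probability at least $1-e^{-t^2/2}$. Take the columns of $\Gamma$ to be $\sqrt2Z_iu$ and take $t=\sqrt n/4$. Let $K$ consist of the unit vectors of $K_k$, for the largest $k$ with $h(k)\le2c_1n$. For small $c_1$ this proves the first case.

For the second case, let $a_{(k)}$ be the $k$-th smallest $a_i$. Since $\mathbb P(a_i\le t)\le t$,

$$\mathbb P\big(a_{(k)}\le(k/em)^{3/2}\big)\le\binom mk(k/em)^{3k/2}\le e^{-h(k)/2}.$$

These probabilities sum to at most $Ce^{-cd}$ over all $k$ with $h(k)\ge c_1d/4$. The integer $k=\lceil s/4\rceil$ is in this range. Any $k-1$ coordinates of $w$ sum to at most $\sqrt{k-1}\,\|w\|_2\le\|w\|_1/2$. Hence $A(w)\ge a_{(k)}\|w\|_1/2$, as required. □

The next lemma keeps spurious stationary points away from the line through $u$, however few constraints they violate.

**Lemma 4.** *On $\mathcal G$, let $\xi$ be a unit vector and let $w\in[0,1]^m$ be non-zero. Suppose that $M(w)\xi=0$ and that $w_i=1$ whenever $\xi^TP_i\xi<0$. Then $\beta\ge c$.*

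*Proof.* Assume $\beta\le1/2$, and write $\xi=\alpha u+\beta v$ with $v$ a unit vector orthogonal to $u$. Abbreviate $M=M(w)=AU+Z$. From $\alpha Mu=-\beta Mv$ we get

$$\alpha^2\sigma A=\alpha^2u^TMu=\beta^2v^TMv\le\beta^2\|Z\|.$$

Since $Zu\perp u$, we also get $\|Zu\|\le\|Mu\|\le\beta(A+\|Z\|)/|\alpha|$. Therefore

$$A\le2\beta^2\|Z\|,\qquad\|Zu\|\le2\beta\|Z\|. \tag{5}$$

Let $s=s(w)$. If $h(s)\le c_1d$, then E3, E4 and the second inequality in (5) give $\beta\ge c$.

Otherwise put $p=s/m$ and $\ell=\log(e/p)$, so that $d/m\le p\ell/c_1$. Now E3 gives $\|Z\|\le C\|w\|_1\sqrt\ell$. By E4 and the first inequality in (5),

$$p^{3/2}\le C\beta^2\sqrt\ell. \tag{6}$$

At most $\|w\|_1\le s$ constraints have $\xi^TP_i\xi<0$. So (4) and E2 give

$$\beta\le C(p+d\lambda/m)\le Cp\ell^2.$$

The last step uses $d\lambda\le h(s)$ if $d\le s$, and $\lambda\le\ell$ if $d>s$. Substituting in (6) gives $\sqrt p\,\ell^{9/2}\ge c$, which forces $p\ge c$. Then (6) gives $\beta\ge c$. □

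**Theorem 5 (Location of Spurious Points).** *Let $m\ge C_0n$ and $\eta=d\lambda^2/m$. On $\mathcal G$, every spurious stationary point $x\ne0$ satisfies*

$$|\langle u,x\rangle|\le C\sqrt{d/m}\,\|x\|,\qquad\|x\|^4\le C/\lambda,\qquad L(x)\ge m-C\sqrt{md},$$

*and $L(x+\eta\|x\|u)<L(x)$. In particular, any $x\neq0$ that minimizes $L$ on the closed ball of radius $\eta\|x\|$ around it is a global minimizer.*

*Proof.* Let $w$ be a multiplier. Put $\xi=x/\|x\|$, $\tau=\|x\|^{-2}$, $t_i=\xi^TP_i\xi$ and $t=\xi^TP\xi$. Lemma 4 gives $\beta\ge c$.

*Direction.* Gaussian integration by parts over the wedge $\{\langle G,U\rangle>0,\ \xi^TG\xi<\tau\}$ gives $\mathbb E[P\mathbf 1\{t<\tau\}]=pU+qU_\xi$ for scalars $p,q$, with

$$p=\mu\,\mathbb P\big(\xi^TG\xi<\tau\mid\langle G,U\rangle=0\big)\ge\mu/2 .$$

The component of $(pU+qU_\xi)\xi$ orthogonal to $\xi$ has norm $p|\alpha|\beta/\sigma$. Since $M(w)\xi=0$, E1 gives $|\alpha|\le C\sqrt{d/m}$.

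*Norm and loss.* By E1 with $\tau=\infty$, we have $\|S-\mu mU\|\le C\sqrt{md}$. Lemma 1(a) then gives

$$\sum_i(1-w_i)t_i=\xi^TS\xi\le\mu m\alpha^2/\sigma+C\sqrt{md}\le C\sqrt{md}. \tag{7}$$

Put $\tau_1=\max\{\tau,1\}$. All terms on the left of (7) are non-negative, so at most $C\sqrt{md}$ of the $t_i$ exceed $\tau_1$. By E2, $\mathbb P(t>\tau_1)\le Ce^{-\lambda/2}$.

On the other hand, $t=\sigma(\rho a+\sqrt{1-\rho^2}\,g)$, where $a$ is half-normal, $g$ is an independent standard normal, and $|\rho|\le1/2$. Hence

$$\mathbb P(t>\tau_1)\ge\mathbb P(a\le1)\,\mathbb P(g\ge3\tau_1)\ge ce^{-C\tau_1^2}.$$

As $\lambda$ is large, it follows that $\tau=\tau_1\ge c\sqrt\lambda$. This is the norm bound. Since $\tau\geq1$, (7) also gives $m-L(x)=\sum(1-w_i)\le C\sqrt{md}$.

*Descent.* Let $y=x+\eta\|x\|u$, and let $w'$ be admissible for $(y,1)$. The matrix

$$D=\tau(yy^T-xx^T)=\eta(u\xi^T+\xi u^T)+\eta^2uu^T$$

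has nuclear norm at most $3\eta$. Using $L(x)\ge\sum w_i'(1-x^TP_ix)$ and $M(w)\xi=0$,

$$\tau\big(L(y)-L(x)\big)\le-\langle M(w'),D\rangle\le-\eta^2\sigma A(w)+3\eta\|M(w'-w)\|. \tag{8}$$

Here $A(w)\ge cm$ by E4, because $s(w)\ge\|w\|_1\ge m/2$.

We have $w_i'=w_i$ unless $P_i$ lies in $\mathcal A=\{(x^TPx-1)(y^TPy-1)\le0\}$. On this set $|t-\tau|\le|\langle P,D\rangle|$. With $r=3\eta\sqrt{2\lambda}\le\tau/2$,

$$\mathbb P(P\in\mathcal A)\le2\,\mathbb P(|\langle G,D\rangle|>r)+2\,\mathbb P(|\xi^TG\xi-\tau|\le r)\le4e^{-\lambda}+Cre^{-\tau^2/8}.$$

This is at most $Cd/m$, since $\tau^2\ge c\lambda$. Thus $N(\mathcal A)\le Cd\lambda$ by E2, and $\|M(w'-w)\|\le Cd\lambda^{3/2}$ by E3. The right side of (8) is therefore at most $\eta d\lambda^{3/2}(C-c\sqrt\lambda)<0$. □

### 2.4. The Threshold for Stationary Points

Below, $\epsilon>0$ is fixed and $m\to\infty$. The dimension $n=n(m)$ may grow or stay bounded. "With high probability" means with probability tending to 1.

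We use the mountain pass lemma for locally Lipschitz functions [16, 17] in the following form. Let $\bar c$ be the infimum, over paths joining two given points, of the maximum of $L$ along the path. If $\bar c$ exceeds the values at both endpoints, then there are $x_k$ and $g_k\in\partial L(x_k)$ with $L(x_k)\to\bar c$ and $g_k\to0$.

**Theorem 6 (Sharp Threshold).** *With high probability:*

*(a) if $m\ge(\pi+\epsilon)n^3$, the origin is the only spurious stationary point;*

*(b) if $C_0n\le m\le(\pi-\epsilon)n^3$, there is a non-zero spurious stationary point.*

*Proof.* Write $S=A(\mathbf 1)U+\sqrt m\,Z_0$. Then $A(\mathbf 1)=(1+o(1))\mu m$ in probability, and $Z_0$ has the law of $Z_1$.

The matrix $Z_0$ differs from a standard Gaussian symmetric matrix by its components along $I_n/\sqrt n$ and $U$, which are bounded in probability. So if $n\to\infty$, its norm and its two largest eigenvalues are all $(1+o(1))\sqrt{2n}$ in probability [18, Chapter 2]. Note that

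$$\frac{\mu m/n}{\sqrt{2mn}}=\sqrt{\frac m{\pi n^3}}. \tag{9}$$

(a) Here $d=o(m/n)$. By Lemma 1(a) and Theorem 5, the direction $\xi$ of a non-zero spurious stationary point satisfies

$$0\le\xi^TS\xi\le A(\mathbf 1)\frac{\alpha^2-1/n}{\sigma}+\sqrt m\|Z_0\|\le-(1-o(1))\frac{\mu m}n+\sqrt m\|Z_0\|.$$

Along a subsequence with bounded $n$, the right side is negative with high probability. Along one with $n\to\infty$, the same follows from (9).

(b) Now $n\to\infty$. Since $U\succeq-I_n/(\sigma n)$, (9) shows that $S$ is positive definite on some plane with high probability. We also assume $\mathcal G$. Choose $v\neq0$ in that plane with $u^TSv=0$. As $u^TSu>0$, the matrix $S$ is positive definite on $\operatorname{span}\{u,v\}$.

Fix $R_0$ with $L(\pm R_0u)=0$. Move from $R_0u$ towards the origin, follow a small half circle in $\operatorname{span}\{u,v\}$, and continue out to $-R_0u$. On the segments every term of (2) is below 1. On the half circle $L(x)=m-x^TSx<m$. So $\bar c<m$.

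Every path between these endpoints meets $u^\perp$, where $L\ge1$ by (4) and E2. So $1\le\bar c<m$. Take $x_k$ and $g_k=-2M(w^k)x_k$ from the mountain pass lemma.

Suppose $\|x_k\|\to\infty$ along a subsequence. We may assume $x_k/\|x_k\|\to\xi$ and $w^k\to w$, so that $M(w)\xi=0$. Since $L(x_k)>0$, some coordinate of $w^k$ equals 1, and so $w\ne0$. Since $L(x_k)$ is bounded, $\xi^TP_i\xi\ge0$ for all $i$. Lemma 4 now gives $\beta\ge c$, while (4) and E2 give $\beta\le Cd\lambda/m$. This is a contradiction.

Hence $(x_k)$ has a limit point. It is stationary and has loss $\bar c\in[1,m)$, so it is spurious and non-zero. □

### 2.5. Local Minimizers in Every Dimension

Spurious local minimizers disappear well before the other stationary points. For $\gamma>0$, put $\kappa=\sqrt{2\gamma/\pi}$ and

$$\Sigma(\gamma)=\max_{z>0}\Big\{\tfrac12\log(2ez^2)-\tfrac12(z+\kappa)^2\Big\}.$$

This function decreases strictly from the limit $\frac12\log2$ at $\gamma=0$. The maximizer satisfies $z+\kappa=1/z$. It follows that $\Sigma$ vanishes at

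$$\gamma_*=\frac{\pi(\omega-1)^2}{2\omega}=0.1605\ldots,\qquad\text{where }\omega e^\omega=2e.$$

Suppose for now that $m/n^3\to\gamma\in(0,\infty)$, so that $d=n$. Constants may depend on $\gamma$. We consider unit vectors $\xi$ and numbers $\tau$ with

$$|\alpha|\le C/n,\qquad c\sqrt{\log n}\le\tau\le C\sqrt n, \tag{10}$$

where $c\le1$.

Write $u=\alpha\xi+\beta\xi'$, and use an orthonormal basis starting with $\xi,\xi'$. The coordinates $(t,r,\dots)$ of $G\xi$ are independent centered Gaussians with variances $\sigma^2,\frac12,\dots,\frac12$. The variable $\langle G,U\rangle$ has covariance $\sigma\rho$ with $t$, covariance $\alpha\beta/\sigma$ with $r$, and is independent of the other coordinates. So the law of $P\xi$ has density

$$2\Phi(\theta_1t+\theta_2r),\qquad\theta_1=O(1/n),\quad\theta_2=O(|\alpha|), \tag{11}$$

relative to that of $G\xi$. Here $\Phi$ is the standard normal distribution function.

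Let $f$ be the density of $t=\xi^TP\xi$, and put $z=f(\tau)\sqrt{m/n}$. Let $\psi_b$ be the density of a sum of $b$ independent copies of $P\xi$, each conditioned on $t<\tau$.

**Lemma 7.** *Uniformly over (10), $m-n^{5/2}\le b\le m$ and $\|y\|\le Cn^{3/2}$,*

$$\psi_b(y)\le(\pi m)^{-n/2}\exp\big(-(1+o(1))\,n(z+\kappa)^2/2\big).$$

*If $|\alpha|\le n^{-2}$, a lower bound of the same form holds.*

*Proof.* The last $n-2$ coordinates of the sum are independent $N(0,b/2)$ variables, independent of the first two. They contribute the factor $(\pi m)^{-n/2}e^{o(n)}$.

Let $X$ be the pair $(t,r)$ conditioned on $t<\tau$, and let $\nu$ be its mean. We have $\mathbb Et=\mu\sigma\rho=-(1+o(1))\mu/n$. By (11), $\mathbb E[t\mathbf 1\{t\ge\tau\}]=(1+o(1))f(\tau)$. Therefore

$$\nu_1=-(1+o(1))\big(f(\tau)+\mu/n\big),\qquad b\nu_1^2=(1+o(1))\,n(z+\kappa)^2.$$

Also $\nu_2=O(|\alpha|)$, by (11) and the symmetry of the Gaussian law of $r$.

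The density of $X$ is log-concave and is dominated by a constant times a fixed Gaussian density. It converges pointwise to that of $N(0,\operatorname{diag}(1,\frac12))$ along any sequence satisfying (10). So the Hessian of $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$ tends to $\operatorname{diag}(1,\frac12)$, uniformly for $\|\theta\|\le1$.

Put $\bar y=(y_1,y_2)/b=O(n^{-3/2})$, and choose $\theta=o(1)$ with $\nabla\Lambda(\theta)=\bar y$. By exponential tilting, the density of the first two coordinates at $b\bar y$ is

$$\exp\big(-b(\langle\theta,\bar y\rangle-\Lambda(\theta))\big)$$

times the density of the tilted sum at its own mean. An isotropic log-concave density in the plane lies between two absolute constants at its mean [19, Theorem 5.14]. The second factor is thus of order $1/b$. Finally,

$$\langle\theta,\bar y\rangle-\Lambda(\theta)=(1+o(1))\Big[\tfrac12(\bar y_1-\nu_1)^2+(\bar y_2-\nu_2)^2\Big].$$

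Here $\bar y_1=o(|\nu_1|)$. The quantity $b(\bar y_2-\nu_2)^2$ is non-negative, and is $O(1)$ when $|\alpha|\le n^{-2}$. Since $\kappa>0$, factors $e^{o(n)}$ are absorbed in the stated exponent. □

**Theorem 8 (Arbitrary Dimension).** *In the Gaussian model:*

*(a) If $m\ge(\gamma_*+\epsilon)n^3$, then with high probability all local minimizers of (2) are global.*

*(b) If $m/n^3\to\gamma\in(0,\gamma_*)$, the expected number of strict spurious local minimizers is at least $e^{n(\Sigma(\gamma)-o(1))}$, where $\Sigma(\gamma)>0$.*

*Proof.* By Theorem 6(a) and passage to subsequences, we may assume $m/n^3\to\gamma\in(0,\infty)$.

*Step 1: the equations.* Fix disjoint sets $I,J\subset[m]$ with $|I|=k$ and $|J|=b\ge1$. Set $w_i=1$ on $J$ and $w_i=0$ outside $I\cup J$. For $x\ne0$ and $w_I\in\mathbb R^k$, define

$$F(x,w_I)=\big((x^TP_ix-1)_{i\in I},\ M(w)x\big).$$

A non-zero spurious stationary point gives a zero of $F$, with $I$ its active set and $J=\{i:x^TP_ix<1\}$.

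With $G_i$ in place of $P_i$, the field $F$ is smooth and Gaussian, with a non-degenerate law at each point. For such a field, $F'$ is almost surely invertible at every zero, and the Kac–Rice formula

$$\mathbb E\sum_{p:F(p)=0}W=\int\mathbb E\big[W|\det F'(p)|\,\big|\,F(p)=0\big]\operatorname{dens}_{F(p)}(0)\,dp$$

holds for weights $W\ge0$ depending on $p$ and the matrices [20, Theorem 6.4 and Proposition 6.5]. It extends from continuous to Borel weights because both sides define measures. We include the relative density of the $P_i$ in $W$, so these facts apply to our model.

Write $x=\tau^{-1/2}\xi$. Let $B$ have columns $P_i\xi$ for $i\in I$, and let $T=\ker B^T$. Then

$$F'=\begin{pmatrix}2\tau^{-1/2}B^T&0\\M&\tau^{-1/2}B\end{pmatrix}.$$

Invertibility forces $B$ to have rank $k$, so $j:=\dim T=n-k\ge0$. Splitting $\mathbb R^n=\operatorname{range}(B)\oplus T$ gives

$$|\det F'|=(2/\tau)^k\det(B^TB)\,|\det M_T|,$$

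where $M_T$ is the compression of $M$ to $T$.

*Step 2: restrictions on local minimizers.* On $\mathcal G$, consider a spurious local minimizer. By E3, $\|P_i\|\le C\sqrt n$ for all $i$. Some constraint is active, so $\tau\le C\sqrt n$. Theorem 5 gives the rest of (10). It also gives $\|\mathbf 1-w\|_1\le Cn^2$, and hence $b\ge m-n^{5/2}$.

Apply E1 to $S$ and E3 to $M(\mathbf 1-w)$. This gives

$$\|M-(\mu m/\sigma)uu^T\|\le Cn^2\sqrt{\log n}\le R:=n^2\log n .$$

By Lemma 1(b), $M_T\preceq0$. The eigenvalues of $M_T$ thus lie in $[-R,0]$, and $|\det M_T|\le R^j$. Testing $M_T$ on the projection $u_T$ of $u$ onto $T$ gives $(\mu m/\sigma)\|u_T\|^2\le R$. So $B$ satisfies

$$\mathcal B:\qquad\text{all columns have norm at most }C\sqrt n,\quad\|u_T\|^2\le C(\log n)/n .$$

*Step 3: the counting integral.* Apply Kac–Rice and sum over $I$ and $J$. We have $dx=\tau^{-n/2}\,d\xi\,d\tau/(2\tau)$. The density of $x^TP_ix$ at 1 is $\tau f(\tau)$. The density of $Mx$ at 0 is $\tau^{n/2}$ times that of $M\xi$. The expected number of spurious local minimizers with $k$ active constraints, counted on $\mathcal G$, is therefore at most

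$$V_k=\binom mkR^j\iint_{(10)}\int_{[0,1]^k}f(\tau)^k\,\mathbb E\Big[2^k\det(B^TB)\,\mathbf 1_{\mathcal B}\,\mathbf 1\{b\ge m-n^{5/2}\}\,\psi_b(-Bw_I)\Big]\,dw_I\,\frac{d\tau}{2\tau}\,d\xi .$$

Here the columns of $B$ are independent copies of $P\xi$ given $t=\tau$. The variable $b$ is an independent $\operatorname{Bin}(m-k,\mathbb P(t<\tau))$. On $\mathcal B$ we have $\|Bw_I\|\le Cn^{3/2}$, so Lemma 7 applies.

The first row of $B$ is $\tau\mathbf 1^T$. By (11), on $\mathcal B$ we may replace its other entries by independent $N(0,\frac12)$ variables, at the cost of a factor $e^{O(\sqrt n)}$ in either direction. After this replacement, the Cauchy–Binet formula gives

$$\mathbb E[2^k\det(B^TB)]=k!\Big[\tbinom{n-1}k+2\tau^2\tbinom{n-1}{k-1}\Big]\le2\tau^2k!\tbinom nj, \tag{12}$$

with equality when $k=n$. We also record that

$$|\mathbb S^{n-1}|\,(mn)^{n/2}(\pi m)^{-n/2}=(2e)^{n/2}e^{o(n)}. \tag{13}$$

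*Step 4: the upper bound.* For $j\ge2$, the space $T\cap\xi^\perp$ is a uniformly random $(j-1)$-dimensional subspace of $\xi^\perp$, independent of $B^TB$. The squared projection of a unit vector onto a random $i$-dimensional subspace of $\mathbb R^N$ is at most $\delta i/N$ with probability at most $(e\delta)^{i/2}$ [21, Lemma 2.2]. Applying this to $\xi'$ gives

$$\mathbb P(\mathcal B\mid B^TB)\le p_j:=(C\log n/j)^{(j-1)/2}.$$

Put $p_0=p_1=1$. Now use $mf(\tau)=z\sqrt{mn}$ and $R\le C\sqrt{mn}\log n$, together with (12), (13) and Lemma 7:

$$V_k\le e^{o(n)}\binom nj(C\log n)^jp_j\cdot\sup_{z>0}\Big\{(2e)^{n/2}z^{n-j}e^{-(1+o(1))n(z+\kappa)^2/2}\Big\}.$$

Choose $z_0\in(0,1)$ with $\sqrt{2e}\,z_0\le e^{\Sigma(\gamma)}$. Treating $z\ge z_0$ and $z<z_0$ separately bounds the supremum by $z_0^{-j}e^{n\Sigma(\gamma)+o(n)}$. For $j\ge1$, the factors that depend on $j$ then have product at most

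$$\sqrt j\,\big(Cn(\log n)^{3/2}/j^{3/2}\big)^j\le\exp(Cn^{2/3}\log n).$$

Hence $\sum_kV_k\le e^{n\Sigma(\gamma)+o(n)}$. By Markov's inequality, a spurious local minimizer exists with probability at most

$$\mathbb P(\mathcal G^c)+e^{n\Sigma(\gamma)+o(n)}.$$

This tends to 0 when $\gamma>\gamma_*$, proving (a).

*Step 5: the lower bound.* When $k=n$, there is no factor $\det M_T$ to estimate. So $V_n$ is exactly the expected number of stationary points with $n$ active constraints that satisfy (10), $\mathcal B$, $b\ge m-n^{5/2}$ and $w_I\in(0,1)^n$. By Lemma 1(c), all of them are strict spurious local minimizers.

Restrict the integral to $|\alpha|\le n^{-2}$, which keeps a fraction $e^{-o(n)}$ of the sphere. Restrict $\tau$ to an interval of length $1/n$ on which $z$ tends to the maximizer in the definition of $\Sigma(\gamma)$. By (11), such an interval exists, with $\tau\sim\sqrt{2\log n}$. There $\mathbb P(t\ge\tau)=O(1/n)$, so $b\ge m-n^{5/2}$ with probability tending to 1.

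Since $T=\{0\}$, the event $\mathcal B$ only bounds the column norms. It fails with probability at most $e^{-n}$ when $C$ is large. After the Gaussian replacement, $\det(B^TB)$ is a constant times a product of independent $\chi^2_1,\dots,\chi^2_{n-1}$ variables. Its second moment is thus $n(n+1)/2$ times its squared mean. By Cauchy–Schwarz, inserting $\mathbf 1_{\mathcal B}$ changes (12) only by a factor $1-o(1)$.

Finally, $\binom mn n!=(1-o(1))m^n$. Equations (12) and (13), with the lower bound of Lemma 7, give $V_n\ge e^{n\Sigma(\gamma)-o(n)}$. This proves (b). □

### 2.6. Role of the Assumptions

Theorem 2 shows that feasibility and trace 0 do not suffice beyond the plane, so Theorem 8 needs some further assumption such as randomness. The trace 0 condition enters through the term $-I_n/n$ in $U$. It shifts $S$ by about $-\mu m/n$ on $u^\perp$, against fluctuations of size $\sqrt{2mn}$. This competition produces the scale $n^3$, and it is why spurious minimizers eventually vanish here although they persist in the problem of [6].

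The two constants are sharp in different senses. Theorem 6 holds with high probability on both sides of $\pi$. Below $\gamma_*$, Theorem 8(b) controls only an expectation, and we do not prove that spurious local minimizers exist there with high probability.

## 3. RELATION TO EXPERIMENTS

The Gaussian experiment of [1] has $n=20$ and $m=2000$, so $m/n^3=0.25$ lies between $\gamma_*$ and $\pi$. At this ratio and for large $n$, with high probability non-zero spurious stationary points exist but none is a local minimizer. Our asymptotic statements do not certify the case $n=20$ itself.

That experiment also favored large initial points. This is consistent with Theorem 5, by which every stationary point of norm at least 1 is a global minimizer, with high probability, once $m\ge C_0n$. Convergence of stochastic gradient descent from such initial points is a separate question that we do not address.
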